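# The Inertia of Locality: Which Classifier Does Forward-Forward Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Forward-Forward Algorithm (FFA) trains all layers at once, each on its own loss, so every layer chases a target that the layers below it keep moving. Existing theory asks whether this process drives the losses down. This paper asks which classifier it selects. In a lazy regime of deep scaled residual networks, we prove that the moving target acts as inertia. Backpropagation (BP) follows a gradient flow, whereas FFA follows a second-order equation that has no friction in logarithmic time. Both fit the training set and converge in direction, but FFA can miss the maximum margin that BP attains. The worst-case ratio of the two margins on $N$ samples is $\Theta(\sqrt N)$ for the logistic loss that FFA uses, and exactly $2$ for the exponential loss. On some distributions, BP has zero test error while FFA has test error arbitrarily close to one. Dividing each layer's logit by its relative depth, a purely local change, restores the BP trajectory in the deep limit.

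## 1 Introduction

Backpropagation (BP) adjusts every layer using the loss at the output. The Forward-Forward Algorithm (FFA) [2] gives each layer its own classification problem and passes no gradient between layers. Wu, Liu and Chen [1] recently studied why FFA is less accurate than BP. One of their explanations is a moving-target effect: because all layers are updated together, the input of a layer changes while that layer learns. They bound the effect of this drift on the training loss. However, an overparameterized network can reach a small loss in many ways, and its predictions depend on which way the algorithm picks. To our knowledge, the effect of the drift on this choice has not been analyzed.

We use the scaled ResNet of [1], with width $d$ and depth $L$:
$$
h^{(\ell)}=h^{(\ell-1)}+\frac1L\,\phi\big(\mathrm{LN}_\varepsilon(W^{(\ell)}h^{(\ell-1)})\big). \tag{1}
$$
Here $\phi$ is GELU, $\mathrm{LN}_\varepsilon(z)=\bar z/\sqrt{\|\bar z\|^2/d+\varepsilon}$, and $\bar z$ is the projection of $z$ onto $\mathbf 1^\perp$. The *logit* of layer $\ell$ is its goodness minus its threshold, $f^{(\ell)}(x)=\|h^{(\ell)}(x)\|^2-\theta^{(\ell)}$. Given inputs $x_1,\dots,x_N$, with $y_i=1$ for positive and $y_i=-1$ for negative samples, layer $\ell$ has the loss
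$$
\mathcal L^{(\ell)}=\frac1N\sum_{i=1}^N\Lambda\big(y_if^{(\ell)}(x_i)\big). \tag{2}
$$
For the logistic loss $\Lambda(m)=\log(1+e^{-m})$ and balanced classes, this is the FFA loss of [1] up to a factor $2$. We also treat the exponential loss $\Lambda(m)=e^{-m}$. FFA moves $W^{(\ell)}$ down the gradient of $\mathcal L^{(\ell)}$, and BP moves it down the gradient of $\mathcal L^{(L)}$. The two algorithms are otherwise identical.

### 1.1 Main Results

In the lazy regime, BP selects the maximum-margin classifier of the tangent kernel [5, 6]. Each FFA layer also performs gradient descent on a classification loss, which suggests the following question.

> **Q)** *When FFA and BP both fit the training set, do they learn the same classifier? If not, how much worse can that of FFA be?*

**R1) Dynamics: the moving target is inertia.** As $L\to\infty$, the logit of layer $\ell$ at time $t$ depends only on the product $t\ell/L$, and it obeys a second-order equation in this variable (Theorem 2.1). In logarithmic time, the equation describes a particle without friction. FFA converges in direction to the final velocity of this particle (Theorem 2.2).

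**R2) Margins: the sharp price of locality.** For the logistic loss, the margin of FFA is at least $c/\sqrt N$ times that of BP, and this order is attained (Theorem 3.1). For the exponential loss, the sharp factor is $1/2$ (Theorem 3.2). With the logistic loss, FFA can misclassify almost all test points of a task that BP learns perfectly (Theorem 3.3). A depth-dependent temperature removes the gap without any backward signal (Theorem 3.4).

### 1.2 Related Work

**Theory of local learning.** The closest work is [1], from which we take the architecture, the loss and the moving-target viewpoint. Belilovsky et al. [3] prove stationarity for concurrent local training when the drift is summable. Yousefiramandi [4] shows that margin accumulated by earlier blocks attenuates the gradient of later ones. We follow this coupling over the course of training. None of these works identifies the limiting classifier.

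**Implicit bias.** On separable data, gradient descent reaches the maximum margin for both of our losses [5, 6]. Polynomially decaying losses can change the limit [7], but constant momentum does not [8]. For FFA, two losses with the same exponential tail behave very differently.

**Boosting.** Sequential training of residual blocks is a form of boosting [9]. AdaBoost attains at least half of the optimal $\ell_1$ margin [10] and can miss the optimum [11]. That effect comes from large greedy steps, whereas ours occurs in continuous time.

**Theoretical connections.** Our limit combines lazy scaling [12] with averaging over independently initialized layers [13]. The resulting equation is the accelerated flow of Su, Boyd and Candès [14], with damping parameter $1$ in place of $3$. Attouch, Chbani and Riahi [15] analyze such damping for objectives that have a minimizer. We borrow their Lyapunov function, center it at the origin because our risk has no minimizer, and use it for both upper and lower bounds.

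## 2 Fundamentals of Deep FFA Dynamics

Let $\mathbb S$ be the unit sphere of $\mathbf 1^\perp\subset\mathbb R^d$. The width $d\ge3$ and the training set stay fixed as $L\to\infty$.

**Assumption 1 (Lazy scaling).** Inputs $x\in\mathbb S$ enter as $h^{(0)}=\alpha x$, where $\alpha=L^\nu$ for some $\nu\in(0,1/2)$. The initial weights $W_0^{(\ell)}$ are independent and uniform on the orthogonal matrices that fix $\mathbf 1$. Each $\theta^{(\ell)}$ is frozen at the mean initial goodness of its layer on the training set. Training is by gradient flow with learning rate $L/\alpha^2$.

Define the goodness-gradient feature
$$
\psi(x;W)=2\nabla_W\big\langle x,\phi(\mathrm{LN}_0(Wx))\big\rangle .
$$
We regard $\psi(x)$ as a square-integrable function of the random matrix $W$. Up to scale, the matrix $\langle\psi(x_i),\psi(x_j)\rangle$ is the limiting mean of the FFA Gram matrix of [1]. Put
$$
z_i=y_i\psi(x_i),\qquad \mathcal R(w)=\frac1N\sum_i\Lambda(\langle z_i,w\rangle).
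$$

**Assumption 2 (Separability).** Some $w$ satisfies $\langle z_i,w\rangle>0$ for all $i$.

This holds whenever the Gram matrix is nonsingular. Let $w_{\rm BP}$ be the vector of least norm with $\langle z_i,w\rangle\ge1$ for all $i$. Then $\gamma=1/\|w_{\rm BP}\|$ is the maximum margin.

Informally, the logit at relative depth $s=\ell/L$ has the form $\langle\psi(x),F(s,t)\rangle$. The block at depth $s$ contributes $\partial_sF$ and is trained on $\mathcal R(F(s,t))$. This gives $\partial_t\partial_sF=-\nabla\mathcal R(F)$, with $F=0$ on both axes. A solution is $F(s,t)=U(st)$, where $U\in C^1[0,\infty)$ solves
$$
(uU')'=-\nabla\mathcal R(U),\qquad U(0)=0. \tag{3}
$$
For BP, the corresponding equation is $B'=-\nabla\mathcal R(B)$ with $B(0)=0$. Our first theorem justifies both equations for the nonlinear network.

**Theorem 2.1 (Deep limit).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal X\subset\mathbb S$ be a finite set containing the training inputs. For either loss there is $c>0$ such that, with probability tending to one as $L\to\infty$,*
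$$
\begin{aligned}
\text{FFA:}&\quad \big|f_t^{(\ell)}(x)-\langle\psi(x),U(t\ell/L)\rangle\big|\le L^{-c},\\
\text{BP:}&\quad \big|f_t^{(L)}(x)-\langle\psi(x),B(t)\rangle\big|\le L^{-c}
\end{aligned}
$$
*for all $t\le L^c$, $\ell\le L$ and $x\in\mathcal X$.*

Appendix B.1 gives the proof. In the variable $\varrho=2\sqrt u$, equation (3) reads $U_{\varrho\varrho}+\varrho^{-1}U_\varrho=-\nabla\mathcal R(U)$. The network therefore has momentum, although none of its layers does. In logarithmic time, $X(v)=U(e^v)$ satisfies
$$
\ddot X=-e^v\nabla\mathcal R(X), \tag{4}
$$
and the friction term disappears. Sample $i$ acts as a soft wall near $\langle z_i,X\rangle=v$ that advances at unit speed. The particle is pushed until it outruns every wall, and it keeps the velocity it has acquired.

**Theorem 2.2 (Limiting classifiers).** *Under Assumption 2, the following hold for either loss.*

*(a) $B(t)/\log t\to w_{\rm BP}$ and $\mathcal R(B(t))=\Theta(1/t)$.*

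*(b) $U(t)/\log t$ converges to a vector $w_{\rm FFA}$, and $\langle z_i,w_{\rm FFA}\rangle>1$ for every $i$.*

The proof is in Appendix B.2. Part (a) is known [5, 6] and is included for comparison. By part (b), the last-layer loss of FFA decays like $t^{-\mu+o(1)}$ with $\mu>1$, which is *faster* than that of BP. Moreover $h^{(\ell)}/\alpha\to x$, so the representations do not collapse. The gap proved below is therefore distinct from the error floor and the kernel contraction discussed in [1].

Learning-rate schedules of product form do not affect $w_{\rm FFA}$. Multiplying the rate by $a(s)b(t)$ in the limiting equation only replaces $U(st)$ by $U(\int_0^sa\cdot\int_0^tb)$.

## 3 Why Local Learning Misses the Maximum Margin: The Sharp Price and a Remedy

Write $\mathrm{mar}(w)=\min_i\langle z_i,w\rangle/\|w\|$. We measure the price of locality by
$$
\Pi=\frac{\mathrm{mar}(w_{\rm BP})}{\mathrm{mar}(w_{\rm FFA})}\ \ge 1 .
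$$

**Theorem 3.1 (Logistic loss).** *There are absolute constants $c,C>0$ such that:*

*(a) every separable training set has $\Pi\le C\sqrt N$;*

*(b) for every $d\ge6$ and every even $N$, some balanced separable training set in $\mathbb S$ has $\Pi\ge c\sqrt N$.*

See Appendix B.3 for the proof. The logistic force saturates, so the particle can penetrate far into the wall of a rare sample. Meanwhile the factor $e^v$ grows, and the particle leaves faster than it entered. In part (b), two rare samples bounce it back and forth until its speed is of order $\sqrt N$. Part (a) shows that no training set can do worse.

**Theorem 3.2 (Exponential loss).** *Every separable training set has $\Pi<2$. For every $d\ge5$, the supremum of $\Pi$ over balanced separable training sets in $\mathbb S$ equals $2$.*

The proof, in Appendix B.4, rests on an exact identity. Write $w_{\rm FFA}=\sum_i\beta_iz_i$, where $\beta_i\ge0$ is the total impulse from sample $i$. Then
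$$
\sum_i\beta_i-\frac12\Big\|\sum_i\beta_iz_i\Big\|^2=0. \tag{5}
$$
The left side is the dual objective of the support vector machine. BP reaches its maximum, while FFA ends on its zero level set.

**Consequences for test error.** A smaller margin need not cause mistakes, so we also separate the two algorithms directly. As is usual for FFA, each example is a pair of one positive and one negative input. A vector $w$ predicts the sign of $\langle\psi(x),w\rangle$.

**Theorem 3.3 (Test-error separation).** *Use the logistic loss. For every $\delta>0$ and all sufficiently large $n$, there are a width $d$ and a finitely supported distribution over pairs with the following property. With probability at least $1-\delta$ over $n$ independent training pairs, the training set is separable, $w_{\rm BP}$ has test error $0$, and $w_{\rm FFA}$ has test error at least $1-\delta$.*

Appendix B.5 contains the proof. A rare group is learned late and receives an excessive impulse. The majority group then repairs its training margins by memorizing noise. Since the support is finite, Theorem 2.1 transfers the separation to the networks (1), for every large training time and all sufficiently large $L$.

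**A local remedy.** Inertia arises because a shallow layer sees only part of the correction that the network has already made, so it keeps pushing after the output is right. The layer can compensate by extrapolating its logit to full depth. Define *tempered FFA* by the local losses
$$
\widetilde{\mathcal L}^{(\ell)}=\frac{\ell}{L}\cdot\frac1N\sum_i\Lambda\Big(\frac L\ell\,y_if^{(\ell)}(x_i)\Big).
$$

**Theorem 3.4 (Tempered FFA recovers BP).** *Use the logistic loss and suppose Assumption 1 holds. For every $T<\infty$ and $x\in\mathbb S$, tempered FFA satisfies*
$$
\sup_{t\le T}\big|f_t^{(L)}(x)-\langle\psi(x),B(t)\rangle\big|\to0\quad\text{in probability as }L\to\infty .
$$

The proof is in Appendix B.6. The only additional information a layer needs is its relative depth.

## 4 Conclusions and Limitations

In deep lazy residual networks, concurrent local updates turn gradient flow into an inertial system and can change the classifier that is learned. The worst-case cost in margin is a factor $\Theta(\sqrt N)$ for the logistic loss and a factor $2$ for the exponential loss. For the logistic loss, a local temperature removes this cost in the deep limit.

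**Limitations.** The results concern gradient flow without feature learning, and laziness is obtained by letting the input norm grow with depth. Theorem 2.1 covers times up to $L^c$, where $c$ depends on the data. We make no claim about unbounded time at fixed depth, where the first few layers may eventually dominate. The lower bounds are worst-case, and we report no experiments.

---

# Supplementary Material

## A Useful Lemmas and their Proofs

Let $r=-\Lambda'$ and $\mathcal G(w)=\frac1N\sum_ir(\langle z_i,w\rangle)$. We have $r=\Lambda$ for the exponential loss and $r=1-e^{-\Lambda}$ for the logistic loss. In both cases,
$$
|r'|\le r\le\Lambda\le(1+\Lambda)r,\qquad \mathcal G\le\mathcal R\le(1+N\mathcal R)\,\mathcal G. \tag{6}
$$
Also $\Lambda(m)\le e^{-m}$, and $\Lambda(m)\sim e^{-m}$ as $m\to\infty$. Along (4), define
$$
m_i=\langle z_i,X\rangle,\qquad \beta_i(v)=\frac1N\int_{-\infty}^ve^{v'}r(m_i)\,dv',\qquad A=\sum_i\beta_i,
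$$
$$
E=\tfrac12\|\dot X\|^2+e^v\mathcal R(X).
$$
Thus $\dot X=\sum_i\beta_iz_i$. When we merge repeated samples, $1/N$ is replaced by their total weight. Multiplying every $z_i$ by $\lambda>0$ replaces $U(u)$ by $\lambda^{-1}U(\lambda^2u)$ and leaves $\Pi$ unchanged.

### A.1 Energy

**Lemma A.1.** *Equation (3) has a unique global solution, which is Lipschitz. On bounded intervals of $u$, the quantities $m_i,\beta_i,E$ depend continuously on the Gram matrix and the sample weights. Moreover,*
$$
\dot E=e^v\mathcal R\le(1+N\mathcal R)\dot A,\qquad \mathcal R\le e^{-v}E\le1 .
$$
*Under Assumption 2, $\gamma A\le\sqrt{2E}$, and $E$ increases to the finite limit $E_\infty=\int_0^\infty\mathcal R(U(u))\,du$.*

*Proof.* Equation (3) is equivalent to
$$
U(u)=-\int_0^u\log(u/u')\,\nabla\mathcal R(U(u'))\,du'.
$$
The kernel has integral $u$, so the right side is a contraction near $u=0$. Away from $0$, (3) is a regular ODE. This gives local existence, uniqueness and continuous dependence, where we may take the $z_i$ to be the columns of the square root of their Gram matrix.

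Differentiating gives $\dot E=e^v\mathcal R\le E$. Hence $e^{-v}E$ decreases from $\Lambda(0)\le1$. It follows that $\nabla\mathcal R(U)$ is bounded, and so is $U'=-u^{-1}\int_0^u\nabla\mathcal R(U)$. The solution is therefore global and Lipschitz.

The bound on $\dot E$ follows from (6) and $\dot A=e^v\mathcal G$. Finally, $A\le\langle\dot X,w_{\rm BP}\rangle\le\sqrt{2E}/\gamma$. Thus $E\le(1+N)A\le(1+N)\sqrt{2E}/\gamma$, and $E$ is bounded. ∎

### A.2 A weighted energy identity

The function $e^{-2v/3}P$ below is, up to a constant factor, the Lyapunov function of [15] for damping parameter $1$, centered at the origin.

**Lemma A.2.** *Let $\Psi(Y)=\sum_ip_i\Lambda(\langle z_i,Y\rangle)$, with the logistic loss and $p_i\ge0$. Suppose $\ddot Y=-e^v\nabla\Psi(Y)+\Phi(v)$, and put*
$$
E_Y=\tfrac12\|\dot Y\|^2+e^v\Psi,\qquad P=3e^v\Psi+\tfrac16\|Y+3\dot Y\|^2+\tfrac16\|Y\|^2 .
$$
*Then $\frac32E_Y\le P\le4E_Y+\|Y\|^2$ and*
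$$
\dot P-\tfrac23P=e^v\mathcal H-\tfrac29\|Y\|^2+\langle\Phi,Y+3\dot Y\rangle .
$$
*Here $\mathcal H=\sum_ip_i\,\mathrm{Ent}(r(\langle z_i,Y\rangle))\ge0$, where $\mathrm{Ent}$ is the binary entropy.*

*Proof.* Expanding the square gives $P=3E_Y+\langle Y,\dot Y\rangle+\frac13\|Y\|^2$. Both bounds follow from Young's inequality.

The identity $\Lambda(m)+mr(m)=\mathrm{Ent}(r(m))$ gives $\langle Y,\nabla\Psi\rangle=\Psi-\mathcal H$. Also $\dot E_Y=e^v\Psi+\langle\Phi,\dot Y\rangle$. Hence
$$
\dot P=2E_Y+e^v\mathcal H+\tfrac23\langle Y,\dot Y\rangle+\langle\Phi,Y+3\dot Y\rangle .
$$
Subtracting $\frac23P$ finishes the proof. ∎

### A.3 Realizing feature vectors by network inputs

Fix $x_0\in\mathbb S$ and identify $\{x_0,\mathbf 1\}^\perp$ with $\mathbb R^{d-2}$. For $\zeta\in\mathbb R^{d-2}$ and small $\tau>0$, the *mirror pair* of $\zeta$ consists of the inputs
$$
x^\pm(\zeta)=\sqrt{1-\tau^2\|\zeta\|^2}\;x_0\pm\tau\zeta
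$$
with labels $\pm1$. Put $\omega(\zeta)=\frac12\big(\psi(x^+)-\psi(x^-)\big)$.

**Lemma A.3.** *(a) The mirror pairs of $\zeta_1,\dots,\zeta_n$ give the same $U$ and $w_{\rm BP}$ as the $n$ signed features $\omega(\zeta_i)$.*

*(b) The product $\langle\omega(\zeta),\omega(\zeta')\rangle$ depends only on $\tau$, $\|\zeta\|$, $\|\zeta'\|$ and $\langle\zeta,\zeta'\rangle$. It vanishes when $\zeta\perp\zeta'$. For some $c_0>0$, its ratio to $(c_0\tau)^2$ tends to $\langle\zeta,\zeta'\rangle$ as $\tau\to0$.*

*Proof.* **Step 1: the kernel.** Let $J$ be the Jacobian of $\phi\circ\mathrm{LN}_0$. Then $\psi(x;W)=2J(Wx)^\top xx^\top$. Writing $\rho=\langle x,x'\rangle$, we get
$$
\langle\psi(x),\psi(x')\rangle=4\rho\;x^\top\mathbb E\big[J(Wx)J(Wx')^\top\big]x' .
$$
The law of $(Wx,Wx')$ depends only on $\rho$ and is invariant under coordinate permutations. The expectation therefore commutes with all permutation matrices, so it acts on $\mathbf 1^\perp$ as a scalar depending only on $\rho$. Thus the kernel is a function $\kappa(\rho)$ with $\kappa(0)=0$.

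If $\kappa(1)=0$, then $z\mapsto\langle x,\phi(\sqrt d\,z)\rangle$ would be constant on $\mathbb S$. This is false at $z=\pm x$, because GELU satisfies $\phi(s)-\phi(-s)=s$. Hence the smooth map $\psi$ is not constant. By rotation invariance of the kernel, its differential on $\mathbb S$ is $c_0$ times an isometry, for a constant $c_0>0$.

**Step 2: the pairs.** With $s=\sqrt{(1-\tau^2\|\zeta\|^2)(1-\tau^2\|\zeta'\|^2)}$,
$$
\langle\omega(\zeta),\omega(\zeta')\rangle=\tfrac12\big[\kappa(s+\tau^2\langle\zeta,\zeta'\rangle)-\kappa(s-\tau^2\langle\zeta,\zeta'\rangle)\big].
$$
Together with $\omega(\zeta)/\tau\to D\psi(x_0)\zeta$, this proves (b).

The signed features of a pair are $\omega\pm\omega^{\rm ev}$, where $\omega^{\rm ev}=\frac12(\psi(x^+)+\psi(x^-))$. Expanding in $\kappa$ shows that $\omega^{\rm ev}(\zeta)\perp\omega(\zeta')$ for all $\zeta,\zeta'$. On the span of the $\omega(\zeta_i)$, the two risks therefore have the same gradient, so they give the same $U$.

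Averaging the two margin constraints of a pair gives the constraint for $\omega(\zeta_i)$. The least-norm solution of the averaged constraints lies in the span of the $\omega(\zeta_i)$, so it satisfies the original constraints. This proves (a). ∎

## B Full Proofs

### B.1 Proof of Theorem 2.1 (Deep Limit)

Constants may depend on $d$, $\varepsilon$ and the data. Put $s_j=j/L$. Let $\bar f$ denote the claimed limit, and let $\Delta(t)$ be the largest error in the statement at time $t$. We work with $t\le L^c$, where $c<\nu$, and stop when $\Delta$ reaches $1$ or some $\|W^{(j)}-W_0^{(j)}\|$ reaches $1/4$. Until then, all residuals $r$ used in training are bounded, by (6) and $\mathcal R\le1$.

**Step 1: linearization.** The rescaled state $\tilde h=h/\alpha$ satisfies
$$
\tilde h^{(j)}=\tilde h^{(j-1)}+\frac{b_j}{\alpha L},\qquad b_j=\phi\big(\mathrm{LN}_{\varepsilon/\alpha^2}(W^{(j)}\tilde h^{(j-1)})\big).
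$$
Since $\|b_j\|\le\sqrt d$, we have $\tilde h^{(j)}=x+O(1/\alpha)$. For large $L$, the centered argument of LN therefore has norm at least $1/2$. On this region, $b_j$ has bounded first and second derivatives in $(W^{(j)},\tilde h^{(j-1)},\varepsilon/\alpha^2)$. Hence $\partial\tilde h^{(\ell)}/\partial\tilde h^{(j)}=I+O(1/\alpha)$, and for $j\le\ell$,
$$
\nabla_{W^{(j)}}f^{(\ell)}(x)=\frac\alpha L\Big[\psi(x;W_0^{(j)})+O\big(\alpha^{-1}+\|W^{(j)}-W_0^{(j)}\|\big)\Big].
$$
It follows that $\|W^{(j)}-W_0^{(j)}\|=O(t/\alpha)$, so the second stopping condition is never met.

Let $K_j(x,x')=\langle\psi(x;W_0^{(j)}),\psi(x';W_0^{(j)})\rangle_F$. The chain rule gives
$$
\partial_tf^{(\ell)}(x)=\frac1{LN}\sum_{j\le\ell}\sum_iK_j(x,x_i)\,y_i\,r_{ij}+O\Big(\frac{1+t}\alpha\Big), \tag{7}
$$
where $r_{ij}=r(y_if^{(j)}(x_i))$ for FFA and $r_{ij}=r(y_if^{(L)}(x_i))$ for BP.

**Step 2: initialization.** At $t=0$, the conditional mean of $b_j$ given the earlier weights is a multiple of $\mathbf 1$, by permutation invariance. It equals $\bar b+O(1/\alpha)$, where $\bar b=\mathbb E\,\phi(\mathrm{LN}_0(Wx))$ does not depend on $x$.

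Apply Doob's inequality to the centered $b_j$ and to the $K_j-\mathbb EK_j$. With probability tending to one, all their partial sums are at most $\sqrt L\log L$ in norm. On this event, since $x\perp\mathbf 1$,
$$
\|h^{(\ell)}(x)\|^2=\alpha^2+s_\ell^2\|\bar b\|^2+O\big(\alpha^{-1}+\alpha L^{-1/2}\log L\big).
$$
Fix $0<c_1<\min(\nu,\frac12-\nu)$. By the choice of thresholds, every initial logit is $O(L^{-c_1})$.

**Step 3: consistency.** For FFA, equation (3) gives
$$
\partial_tU(st)=-\int_0^s\nabla\mathcal R(U(s't))\,ds'.
$$
The residuals along $U(s't)$ are bounded and $O(t)$-Lipschitz in $s'$. Replacing the integral by a Riemann sum costs $O(t/L)$. Replacing $\mathbb EK_j$ by $K_j$ costs $O((1+t)L^{-1/2}\log L)$, by summation by parts. So $\bar f$ satisfies (7) with error $O((1+t)L^{-c_1})$. The same holds for BP with $\ell=L$, where the residuals do not depend on $j$.

**Step 4: stability.** If $|m-\bar m|\le1$, then (6) gives $|r(m)-r(\bar m)|\le e\Lambda(\bar m)|m-\bar m|$. Subtracting the two versions of (7) yields
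$$
\Delta(t)\le CL^{-c_1}(1+t)^2+C\int_0^t\chi(t')\Delta(t')\,dt'.
$$
For FFA, Lemma A.1 gives
$$
\chi(t)=\frac1L\sum_j\mathcal R(U(s_jt))\le\min(1,E_\infty/t)+O(t/L).
$$
For BP, $\chi(t)=\mathcal R(B(t))$, which is bounded in Theorem 2.2(a). In both cases $\chi(t)\le C/(1+t)$ for $t\le\sqrt L$.

Grönwall's inequality now gives $\Delta(t)\le C'L^{-c_1}(1+t)^{C'}$. For small $c$ and large $L$, this is below $L^{-c}$ on $[0,L^c]$. In particular, $\Delta$ never reaches $1$. ∎

### B.2 Proof of Theorem 2.2 (Limiting Classifiers)

**Part (a).** We have $\gamma\mathcal G\le\|\nabla\mathcal R\|\le\mathcal G\max_i\|z_i\|$. By (6), $\frac d{dt}\mathcal R=-\Theta(\mathcal R^2)$, so $\mathcal R=\Theta(1/(1+t))$. Hence $\langle z_i,B\rangle\ge\log t-O(1)$ for all $i$. Also
$$
\gamma\|B'\|\le-(1+N\mathcal R)\frac d{dt}\log\mathcal R ,
$$
which integrates to $\gamma\|B\|\le\log t+O(1)$. Every limit point of $B/\log t$ thus satisfies the margin constraints and has norm at most $1/\gamma$. It must equal $w_{\rm BP}$.

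**Part (b).** By Lemma A.1, the increasing functions $\beta_i$ are bounded. So $\dot X$ converges to a vector $V$, and $X(v)/v\to V$. We set $w_{\rm FFA}=V$ and $\mu_i=\langle z_i,V\rangle$, and keep this notation below.

The function $e^v\mathcal R=E-\frac12\|\dot X\|^2$ converges and is integrable, so it tends to $0$. Therefore
$$
E_\infty=\tfrac12\|V\|^2, \tag{8}
$$
and $m_i-v\to\infty$, which gives $\mu_i\ge1$.

For strictness, let $E_V=\frac12\|\dot X-V\|^2+e^v\mathcal R$. This tends to $0$ and satisfies
$$
\dot E_V=\frac{e^v}N\sum_i\big[\Lambda(m_i)-\mu_ir(m_i)\big].
$$
Terms with $\mu_i=1$ are nonnegative by (6). For large $v$, the other terms contribute at least $-Ce^{-\delta v}$ for some $\delta>0$, since $r(m_i)\le e^{-m_i}$. Integrating from $v$ to $\infty$ gives $e^v\mathcal R\le E_V=O(e^{-\delta v})$. Hence $\mu_i\ge1+\delta$ for every $i$. ∎

### B.3 Proof of Theorem 3.1 (Logistic Loss)

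In this proof, $c$ and $C$ denote absolute positive constants.

**Part (a).** Rescale so that $\gamma=1$. Lemma A.2 with $Y=X$ and $\Phi=0$ gives, for every $v$,
$$
\tfrac32e^{-2v/3}E(v)\le\int_{-\infty}^\infty e^{v'/3}\mathcal H\,dv' .
$$
The negative half-line contributes at most $3\log2$. For $v\ge0$ we have $\mathrm{Ent}(p)\le p\log(e/p)\le pv+e^{-v}$, so $\mathcal H\le v\mathcal G+e^{-v}$. The positive half-line therefore contributes at most
$$
\tfrac32+\int_0^\infty ve^{-2v/3}\dot A\,dv .
$$
This is at most $C$, by integration by parts and the bound $A\le\sqrt{2E}\le\sqrt2\,e^{v/2}$.

Thus $E\le Ce^{2v/3}$, and consequently $\mathcal R\le e^{-v}E\le CE^{-1/2}$. Integrate $\dot E\le(1+N\mathcal R)\dot A$ from the time at which $E=E_\infty/2$:
$$
\tfrac12E_\infty\le\big(1+CNE_\infty^{-1/2}\big)\sqrt{2E_\infty}.
$$
Hence $E_\infty\le CN$. Since every $\mu_i>1$, equation (8) gives $\Pi\le\|V\|\le C\sqrt N$.

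**Part (b).** Let $N=2n$. Since $\Pi\ge1$, it suffices to treat large $n$. We choose a large $T$, then a small $\delta$, then a small $\eta$, all independent of $n$. Put $k=\delta Te^{-T}/4$, and define $v_*$ by $e^{v_*}=\eta n^{3/2}$. Take the following $n$ signed features in $\mathbb R^4$:

- one copy each of $(kn,1,0,0)$ and $(-kn,1,0,0)$;
- $n-3$ copies of $(\delta,0,1,0)$;
- one copy of $(0,0,0,1)$.

The vector $(0,1,1,1)$ shows that $\gamma\ge1/\sqrt3$. With $Y=(X_1,X_2)$, equation (4) becomes
$$
\ddot X_3=g:=\big(1-\tfrac3n\big)e^vr(X_3+\delta X_1),\qquad \ddot Y=-e^v\nabla\Psi(Y)+(\delta g,0),
$$
where $\Psi=\frac1n[\Lambda(X_2+knX_1)+\Lambda(X_2-knX_1)]$.

We have $|\partial_1\Psi|\le k$ and $0\le-\partial_2\Psi\le2/n$. Hence $0\le X_2,\dot X_2\le2e^v/n$. Using $(-m)_+\le\Lambda(m)\le1+(-m)_+$, we obtain
$$
\Psi=k|X_1|+o(1)\quad\text{as }n\to\infty,\ \text{uniformly for }v\le v_*. \tag{9}
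$$
We work on the largest initial interval of $(-\infty,v_*]$ on which $|\delta X_1|\le1$.

**Step 1: the common samples give a bounded impulse.** The function $X_3$ is nonnegative, increasing and convex, with $X_3(0),\dot X_3(0)\le1$. While $v\ge0$ and $\dot X_3\le1$, we have $g\ge\frac12e^vr(v+2)>1/17$. So $\dot X_3$ cannot stay below $1$ beyond time $17$.

It follows that $Q=X_3-v\ge-17$ throughout, and $\ddot Q=g\le e^{1-Q}\le C$. Multiplying by $\dot Q$ and integrating from the time at which $\dot Q=0$ bounds $\dot Q$ from above. Thus
$$
g\le C,\qquad \int g=\dot X_3\le C,\qquad v-C\le X_3\le C(1+v_+).
$$

**Step 2: the first coordinate is displaced and stays bounded.** The second derivative of $X_1-\delta X_3$ is at most $ke^v$ in absolute value. For $v\le T$, this function and its derivative are therefore bounded by $\delta T/4$. For large $T$, Step 1 gives
$$
|X_1|,|\dot X_1|\le C\delta T\quad(v\le T),\qquad X_1(T)\ge\delta T/2 .
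$$
In particular, $e^{-T}E_Y(T)\le Ck\delta T+o(1)$. Moreover,
$$
\frac d{dv}\big(e^{-v}E_Y\big)=e^{-v}\big(\delta g\dot X_1-\tfrac12\|\dot Y\|^2\big)\le C\delta^2e^{-v}.
$$
Hence $\Psi\le e^{-v}E_Y\le Ck\delta T+o(1)$ for $v\ge T$. By (9), $|X_1|\le C\delta T$ there too. Choosing $\delta$ with $C\delta^2T<1$ shows that our interval is all of $(-\infty,v_*]$.

**Step 3: the energy grows to order $n$.** Take $P$ from Lemma A.2 and put $I=e^{-2v/3}P$. On $[T,v_*]$,
$$
\delta|X_1+3\dot X_1|\le\delta\sqrt{6P}\le P+\tfrac32\delta^2,
$$
$$
X_1^2\le C\delta T\,\frac{\Psi+o(1)}k\le Ce^{T-v}P+o(1).
$$
Since $\mathcal H\ge0$ and $X_2\le2e^v/n$, the lemma gives
$$
\dot I\ge-\big(g+Ce^{T-v}\big)I-\big(C\delta^2+o(1)\big)e^{-2v/3}-e^{4v/3}/n^2 .
$$
The function $g+Ce^{T-v}$ has integral at most $C$ over $[T,v_*]$. Also $I(T)\ge e^{-2T/3}\delta^2T^2/24$ by Step 2. Grönwall's inequality yields
$$
I(v_*)\ge(cT^2-C)\,\delta^2e^{-2T/3}-\eta^{4/3}-o(1).
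$$
Choose $T$ with $cT^2-C\ge2$, and put $c_1=\delta^2e^{-2T/3}$. For small $\eta$ and large $n$, we get $I(v_*)\ge c_1$, that is, $P(v_*)\ge c_1\eta^{2/3}n$.

On the other hand, $\|Y(v_*)\|^2\le C\delta^2T^2+4\eta^2n$. For small $\eta$, the bound $P\le4E_Y+\|Y\|^2$ gives $E(v_*)\ge E_Y(v_*)\ge c_2n$, with an absolute constant $c_2>0$.

**Step 4: transfer to the network.** Take the mirror pairs of these $n$ vectors, and divide the features by $c_0\tau$. By Lemmas A.1 and A.3, for small $\tau$ we still have $\gamma\ge1/2$ and $E(v_*)\ge c_2n/2$. Since $E$ increases, (8) gives $\|V\|\ge\sqrt{c_2n}$.

The last feature remains exactly orthogonal to the others. After a shift of $v$, its margin solves the one-sample equation $\ddot m=e^vr(m)$. Its final velocity $\mu_*$ is therefore an absolute constant. Hence $\Pi\ge\gamma\|V\|/\mu_*\ge c\sqrt N$. ∎

### B.4 Proof of Theorem 3.2 (Exponential Loss)

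**Upper bound.** Since $r=\Lambda$, we have $E=A$, and (8) gives (5). Consequently,
$$
\tfrac12\|V\|^2=\sum_i\beta_i(\infty)\le\langle V,w_{\rm BP}\rangle\le\|V\|/\gamma .
$$
Thus $\gamma\|V\|\le2$. As every $\mu_i>1$, we get $\Pi<2$.

**Lower bound.** Let $z_0,z_1\in\mathbb R^3$ be unit vectors with $\langle z_0,z_1\rangle=\rho\in(\frac12,1)$. Let $z_2$ be orthogonal to both, with norm $\lambda$. Take $n$ copies of $z_0$ and one copy each of $z_1$ and $z_2$. By Lemma A.3, mirror pairs realize a rescaled configuration of exactly this form, with $\rho$ and $\lambda$ arbitrarily close to prescribed values.

The motion along $z_2$ decouples. The one-sample equation $\ddot m=e^{v-m}$ has the solution $m=2\log(1+e^v/2)$, whose final velocity is $2$. Hence $\|V\|\ge2/\lambda$. Also $\|w_{\rm BP}\|^2\le2+\lambda^{-2}$.

As $n\to\infty$, the motion in the span of $z_0,z_1$ converges, on bounded intervals of $u$, to the one-sample motion along $z_0$. Since $2\rho>1$, there are $T,\delta>0$ such that $\rho\beta_0(T)\ge1+\delta$ for all large $n$. Now $m_1\ge0$ always, and $\dot m_1=\rho\beta_0+\beta_1\ge1+\delta$ for $v\ge T$. Therefore
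$$
\beta_1(\infty)=\frac1{n+2}\int e^{v-m_1}\,dv\to0 .
$$
Identity (5) for this block, together with $\beta_0(\infty)\ge1$, forces $\beta_0(\infty)\to2$. So $\mu_1\to2\rho$, and
$$
\liminf_{n\to\infty}\Pi\ge\frac{2/\lambda}{2\rho\sqrt{2+\lambda^{-2}}}=\frac1{\rho\sqrt{1+2\lambda^2}} .
$$
Letting $\rho\downarrow\frac12$ and $\lambda\downarrow0$ completes the proof. ∎

### B.5 Proof of Theorem 3.3 (Test-Error Separation)

**Step 1: the distribution.** We use a signal with high-dimensional noise, as in work on benign overfitting [16]. Let $d=n^3+4$, and fix a small $q\le\delta/2$, independent of $n$. With probability $q$, draw the rare vector $\zeta=-\frac14e_1+e_2$. Otherwise draw a common vector $\zeta=e_1+\sqrt{3n}\,e_j$, with $j$ uniform on $\{3,\dots,n^3+2\}$. The example is the mirror pair of $\zeta$. We divide all features by $c_0\tau$.

With probability tending to one, the sampled indices $j$ are distinct and the fraction $p$ of rare examples lies in $[q/2,2q]$. Assume this event. Let $z_0$ be the mean of the common training features, and let $z_1$ be the rare feature.

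By Lemma A.3(b), all common training features have the same margin on the span of $z_0,z_1$. Arguing as in Lemma A.3(a), the problem reduces to $z_0$ and $z_1$ with weights $1-p$ and $p$. For a common feature $z$ with an unseen index, write
$$
a=\|z_0\|^2,\quad b=\|z_1\|^2,\quad \rho=-\langle z_0,z_1\rangle=-\langle z,z_1\rangle,\quad \lambda=\langle z,z_0\rangle .
$$
As $\tau\to0$, these tend to $1+\frac3{1-p}$, $\frac{17}{16}$, $\frac14$ and $1$. For small $q$ and $\tau$, they are therefore within one percent of $4$, $\frac{17}{16}$, $\frac14$ and $1$.

**Step 2: BP is correct.** The vector $(b+\rho)z_0+(a+\rho)z_1$ has positive coefficients, and both of its margins equal $ab-\rho^2>0$. So it is a positive multiple of $w_{\rm BP}$. Its product with $z$ is $\lambda(b+\rho)-\rho(a+\rho)>0$. Hence BP classifies the whole support correctly.

**Step 3: the impulse from the common samples is limited.** Since $\mathcal R\le1$, we have $\Lambda(m_0)\le2$, and (6) gives $\Lambda(m_0)\le3r(m_0)$. Using $\dot m_0=a\beta_0-\rho\beta_1$, we obtain
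$$
\frac d{dv}\Big[\frac a2\beta_0^2+(1-p)e^v\Lambda(m_0)\Big]=(1-p)e^v\Lambda(m_0)+\rho\beta_1\dot\beta_0\le(3+\rho\beta_1)\dot\beta_0 .
$$
Because $\beta_1$ increases, the final impulses satisfy $\beta_0\le\frac2a(3+\rho\beta_1)$. Consequently,
$$
\langle z,V\rangle=\lambda\beta_0-\rho\beta_1\le2-\beta_1/10 .
$$
If $\langle z,V\rangle\ge0$, then $\beta_1\le20$ and $\beta_0\le5$. By (8), $E_\infty$ is then bounded by an absolute constant.

**Step 4: the energy is large.** At the time $e^v=1/p$, write $X=s_0z_0+s_1z_1$. Since $r\le1$, we have $0\le s_1\le1$. Fix $K>0$. There are two cases:

- If $s_0\le K$, then $m_0\le5K$, so $E\ge\frac{1-p}p\Lambda(5K)$.
- If $s_0>K$, then $m_1\le2-K/5$, so $E\ge\Lambda(m_1)\ge K/5-2$.

Taking $K$ large and then $q$ small makes both bounds exceed the constant from Step 3. Thus $\langle z,V\rangle<0$, and FFA misclassifies both members of every common pair with an unseen index. Such pairs have probability at least $(1-q)(1-n^{-2})\ge1-\delta$. ∎

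### B.6 Proof of Theorem 3.4 (Tempered FFA)

Let $\mathcal X$ consist of $x$ and the training inputs. Logistic residuals are bounded, so Steps 1 and 2 of Appendix B.1 apply. They give (7) with $r_{ij}=r(y_if^{(j)}(x_i)/s_j)$.

Consider $\bar f^{(\ell)}=s_\ell\langle\psi(\cdot),B(t)\rangle$. Its residuals do not depend on $j$ and equal those of BP. So $\bar f$ satisfies (7) with error $O(L^{-1/2}\log L)$.

Let $\Delta_\ell=\max_{\mathcal X}|f^{(\ell)}-\bar f^{(\ell)}|$. Since $r$ is bounded and Lipschitz, there is a sequence $\delta_L\to0$ such that, with probability tending to one,
$$
\Delta_\ell(t)\le\delta_L+C\int_0^t\frac1L\sum_{j\le\ell}\min\big(1,\Delta_j/s_j\big)\,dt'\qquad(t\le T).
$$
Put $M=\max_\ell\Delta_\ell/\sqrt{s_\ell+\delta_L}$. The terms with $s_j\le\delta_L$ contribute at most $\delta_L$ to the integrand. The others contribute at most
$$
\frac ML\sum_{j\le\ell}\sqrt{2/s_j}\le3M\sqrt{s_\ell}.
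$$
Hence $M(t)\le(1+CT)\sqrt{\delta_L}+3C\int_0^tM$. By Grönwall's inequality, $M\to0$ uniformly on $[0,T]$, and so does $\Delta_L$. ∎
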